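# Depth-Limited Search in Imperfect-Information Games Can Require Nearly Exponentially Many Iterations in the Number of Hands

Claude

*Autonomous unpublished manuscript*

## Abstract

Search algorithms such as the one in ReBeL solve a depth-limited subgame by repeatedly evaluating a value function at its leaves. With exact values, their error after $T$ iterations is at most $C/\sqrt T$ for a game-dependent constant $C$. This paper shows that no search algorithm can make $C$ polynomial in the search depth and the input size of the value function. We construct two-player zero-sum subgames with at most $M$ public binary moves and payoffs in $[-1,1]$. One player is dealt one of at most $M$ hands, and the other has no private information. Any algorithm that sees the rest of the game only through an exact value oracle needs $2^{M^{1-o(1)}}$ iterations to reach error $M^{-3}$. This holds even if it is randomized and evaluates $2^{M^{1-o(1)}}$ beliefs at every leaf on every iteration. The bound is tight, up to the $o(1)$ term, in both the number of hands and the depth.

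## 1 Introduction

Depth-limited search with a learned value function is a central technique in game-playing AI. In a perfect-information game it uses the value function in a simple way. Every leaf is evaluated once, in a single batch if desired, and the results are backed up to the root.

However, one pass is not enough when information is hidden. Consider a leaf at which player 1 has just bet and player 2 must call or fold. If the bet is believed to be strong, player 2 folds, and the value function reports that bluffing is profitable. If the search responds by bluffing, the belief changes and the leaf must be evaluated again. For this reason DeepStack [15] and ReBeL [4] revisit their leaves on every iteration. Brown, Bakhtin, Lerer and Gong [4] identify this sequential loop as the bottleneck in training ReBeL.

Their analysis rests on a guarantee of the form $k_1\delta+k_2/\sqrt T$, where $\delta$ is the error of the value function and $k_1,k_2$ depend on the game. The standard bound on $k_2$ grows exponentially with the search depth. One might hope that this is an artifact of the algorithm. ReBeL is designed for games with few private states, and in its benchmark games all actions are public. Each leaf is then described by a low-dimensional concave-convex function, and any one such function is easy to optimize. Could a better search algorithm use a number of iterations polynomial in the number of hands, the depth and the inverse accuracy?

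This paper proves that it cannot. With $M$ hands, depth $M$ and accuracy $M^{-3}$, every algorithm that accesses the leaves through an exact value oracle needs at least

$$2^{\,M/2^{O(\sqrt{\log M})}}$$

iterations in the worst case, even with batches of that size at each leaf. The hard games have a single deal, only public moves, and only one informed player.

The bound is nearly the largest possible. At depth $M$, the CFR-D algorithm [5] used by ReBeL needs $2^{O(M)}$ iterations for any number of hands. With $M$ hands, evaluating every leaf on a fixed grid of beliefs takes $2^{O(M\log M)}$ iterations at any depth. Measured by the number of hands, adaptive search therefore has the same worst-case exponent, $M^{1\pm o(1)}$, as tabulating the entire value function.

## 2 Related Work

Solving a subgame with belief-dependent leaf values goes back to CFR-D [5], which builds on counterfactual regret minimization (CFR) [18]. DeepStack [15] and ReBeL [4] supply the leaf values with a neural network, and Kovařík et al. [13] study which value functions make such search sound. Recent systems parallelize the work inside a CFR iteration [12, 14]. Our result concerns the number of iterations.

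Regret lower bounds for extensive-form games [8, 17] apply to a learner facing an adversarial sequence of payoffs. They do not constrain a solver that chooses its own queries in a fixed game. Sample complexity lower bounds [2, 11] count noisy trajectories, whereas we allow exact values at all leaves simultaneously.

The closest lower bounds that we know are those for parallel convex optimization, begun by Nemirovski [16] and extended by Diakonikolas and Guzmán [7]. We use their device of hiding random vectors so that only one is found per round. Those bounds concern a single convex function. They are necessarily polynomial in its dimension $W$, since cutting-plane methods need only $O(W\log(1/\varepsilon))$ queries. We show that a tree of $W$-dimensional functions can require a nearly exponential number of rounds.

The construction borrows several other ideas. Locating a fault in a long chain by bisection comes from refereed games [9, 6]. Backtracking after an unreliable comparison comes from noisy binary search [10], and our recursive use of checkpoints resembles Bennett's [3]. Steering a posterior with a public action is the splitting lemma of Aumann and Maschler [1]. The new step is to run such a protocol with the belief about a single hand as its only hidden memory.

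## 3 Notation and Background

All games are finite, two-player and zero-sum, with perfect recall. Payoffs are those of player 1 and lie in $[-1,1]$. Logarithms are in base 2.

A **betting subgame** with $W$ hands and depth $D$ begins by dealing each player, independently, one of at most $W$ private hands. At most $D$ binary moves follow, and all of them are public. The public history determines who moves and when a **leaf** is reached. Each leaf is followed by an arbitrary **continuation game**. Subgames of Liar's Dice have this form once bids are spelled out in binary.

A **public belief state (PBS)** at a leaf specifies a distribution over each player's hand. An **exact value oracle** takes a leaf and a PBS and selects a Nash equilibrium of the continuation game under that PBS. For each hand of each player, it returns the value of a best response to the opponent's equilibrium policy. These are the infostate values of [4].

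A **$(T,Q)$-search algorithm** knows the subgame but learns about the continuation payoffs only from the oracle. On each of $T$ iterations it submits at most $Q$ PBSs at every leaf and then receives the answers. It may choose any PBSs, use randomness, and perform unlimited computation. ReBeL's search has $Q=1$.

The algorithm outputs a player 1 policy for the subgame. As in [4], we evaluate the policy played in expectation over the algorithm's random seed. Its **error** is the value of the game minus the payoff that this policy guarantees when completed below the leaves in the best possible way. A lower bound on error therefore holds however the agent plays later.

## 4 From Public Beliefs to Memory

In this section we explain how a belief can store information. Fix integers $R$ and $n$, let $W=2Rn$, and let $B$ be large. Player 1's hand is a vector

$$X=(X_1,\dots,X_R)\in(\mathbb R^n)^R$$

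drawn uniformly from the $W$ vectors that have one coordinate equal to $\pm B$ and all others zero. Player 2 has no private information. Given a policy for player 1, define

$$u=\mathbb E[X\mid\text{public history}].$$

We call the blocks $u_1,\dots,u_R$ **registers**. The vector $u$ is a martingale, and any payoff that is affine in $X$ has conditional expectation given by the same function of $u$.

Every $u$ with $\|u\|_\infty\le 2B/W$ is the mean of the belief $\beta(u)$ that gives probability

$$\frac1W\pm\frac{u_\rho(h)}{2B}$$

to the hand with $X_\rho(h)=\pm B$. The map $u\mapsto\beta(u)$ is affine.

Suppose the current belief is $\beta(u)$, and that $u=(1-p)u'+pu''$ with $u'$ and $u''$ in this range. Player 1 can fold hand $s$ with probability $p\,\beta(u'')(s)/\beta(u)(s)$. She then folds with total probability $p$. The posterior is $\beta(u'')$ if she folds and $\beta(u')$ if she stays. When $B$ is large, a very rare fold thus lets her overwrite a register with any vector in $\{\pm1\}^n$, using one public bit.

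The hard game contains a long sequence of secret **keys** in $\{\pm1\}^n$. A leaf discloses information about key $i+1$ only when one of its registers is correlated with key $i$, so the keys must be discovered in order. To make the value of the game depend on the end of the sequence, we let player 2 bisect. He looks for an index $i$ such that player 1 holds key $i$ but has made a false statement about key $i+1$.

The difficulty is that player 1 can blend a correct key with an incorrect one. If blending halved player 2's advantage at each step, nothing useful would remain after many steps. We therefore let player 2 question a register until it is either almost correct or exposed. A register that passes may still deteriorate later, so he also keeps checkpoints.

## 5 A Subgame That Requires Many Iterations

In this section we define the hard games and state the lower bound. Proofs are deferred to the appendix.

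Fix integers $m\ge2$ and $k\ge1$, and set

$$d=m^k-1,\quad N=2^d,\quad R=km+1,\quad \tau=\tfrac12 6^{-k},\quad S=\frac{22(3m)^k}{\tau},\quad p=\frac{\tau}{64S}.$$

Let $n$ be the least integer with $n\ge R$ and

$$n\ \ge\ 128\,(D+2d+\log R+3),\qquad\text{where } D=1+S\big(\lceil\log(6n^2)\rceil+1\big). \tag{1}$$

Since $d,R\le S$, we have $D\le n=O(S\log S)$. Put $W=2Rn$ and $B=W/p$. For $x,y\in\mathbb R^n$, write $\langle x,y\rangle=\frac1n\sum_h x(h)y(h)$.

The **secrets** are keys $\kappa_1,\dots,\kappa_{N-1}\in\{\pm1\}^n$ and a bit $\theta$. They affect only the continuation payoffs. The payoffs below have absolute value at most $B+1$, and we divide them by $2B$ at the end.

### 5.1 Rules of the subgame

The hand is dealt as in Section 4. Player 1 first either **quits**, with payoff $-\tau/8$, or **enters**.

A register may carry a public **label** $(i,j)$ with $1\le i<j\le N$. The label indicates that the register is supposed to hold $\kappa_i$. Initially no register is labeled. An **entry** is either a labeled register or a special **base entry**, which has label $(0,N)$ and no register.

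After player 1 enters, player 2 issues commands of three kinds.

- **Write.** He names a register $\rho$ and an entry with label $(i,j)$. With $\mu=\lfloor(i+j)/2\rfloor$, he gives $\rho$ the label $(\mu,j)$ or the label $(i+1,\mu)$. The new label $(i',j')$ must satisfy $i<i'<j'$. Player 1 then stays or folds. Folding leads to a **fold leaf**.
- **Test.** He names a labeled register $\rho$ and a coordinate $h$. Player 1 replies with a **claim** $\sigma\in\{\pm1\}$.
- **Stop.** Play moves to a **stop leaf**.

Play also moves to a stop leaf once $S$ writes and tests have been completed. There are at most $2R(R+1)+Rn+1\le6n^2$ commands. Player 2 spells them in binary, and an illegal string means Stop. The result is a betting subgame of depth at most $D$.

### 5.2 Payoffs at the leaves

An index $i<N$ is **refuted** if some test of a coordinate $h$, on a register then labeled $(i,\cdot)$, received a claim different from $\kappa_i(h)$. The index $N$ is refuted if and only if $\theta=0$.

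The **defect** of an entry $a$ with register $\rho$ and label $(i,\cdot)$ is

$$e(a,u)=1-\langle\kappa_i,u_\rho\rangle .$$

The base entry always has defect $0$.

Each continuation game consists of one move by player 2. At a stop leaf his options are as follows.

| Action | Payoff to player 1 |
|---|---|
| Pass | $0$ |
| Range bet on any $\rho$, $h$ and sign | $1\pm X_\rho(h)$ |
| Claim bet, if the latest write or test was a test of $(\rho,h)$ with claim $\sigma$ | $\sigma X_\rho(h)-1$ |
| Challenge an entry $a$ with label $(i,\cdot)$ | $e(a,X)-\frac34$ if $i+1$ is refuted, and $1$ otherwise |

At a fold leaf following a write to $\rho$, he picks a register $\rho'\ne\rho$, a coordinate $h$ and a sign. The payoff is $-1\pm X_{\rho'}(h)$. Rare folds are therefore a cheap way to change register $\rho$ and an expensive way to change any other register.

The next two lemmas show that the correct first move depends on $\theta$.

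**Lemma 1.** *If $\theta=1$, player 1 has a policy that always enters and guarantees at least $-\tau/32$.*

**Lemma 2.** *If $\theta=0$, then against any player 1 policy that enters with positive probability, player 2 can hold her expected payoff, conditional on entering, to at most $-\tau/4$.*

### 5.3 Learning one key per iteration

Order player 2's actions at each leaf independently of the secrets. Our oracle selects the first action that minimizes the expected payoff. It returns that action, its payoff for every hand, and its expected payoff. Since player 1 has no move in the continuation, this is an exact value oracle.

**Lemma 3.** *Let the secrets be independent and uniform. If $T,Q<N$, then any guess of $\theta$ made by a $(T,Q)$-search algorithm is wrong with probability at least $3/8$.*

Combining the three lemmas and choosing $m$ and $k$ gives the main result.

**Theorem 1.** *There is a constant $c$ such that the following holds for all sufficiently large $M$. Suppose that either*

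*(a) $W_0=M$ and $T,Q\le 2^{M/2^{c\sqrt{\log M}}}$, or*

*(b) $W_0=M^2$ and $T,Q\le2^{M/(c\log M)}$.*

*Then there is a betting subgame of depth at most $M$, with at most $W_0$ hands for player 1 and one hand for player 2, on which every $(T,Q)$-search algorithm has error greater than $M^{-3}$ for some continuation payoffs in $[-1,1]$ and some exact value oracle. The same bound holds for the expected absolute error of an estimate of the game's value.*

## 6 Consequences for Search and Self Play

Theorem 1 is nearly matched by two simple algorithms: tabulation on a grid, and CFR-D with its standard analysis.

**Theorem 2.** *Let $0<\varepsilon\le1$. On betting subgames with $W$ hands and depth $D$, a $(T,1)$-search algorithm achieves error at most $\varepsilon$ with any exact value oracle, for*

$$T=\Big\lceil\min\big\{(15/\varepsilon)^{2W},\ 4^{D+1}/\varepsilon^2\big\}\Big\rceil .$$

At accuracy $M^{-3}$, the optimal worst-case number of iterations is therefore $2^{M^{1\pm o(1)}}$, whether $M$ bounds the number of hands, the depth, or both.

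**The constant in the search guarantee.** Suppose a search algorithm with $Q=1$ has error at most $C/T^{a}$, for every $T$, on all betting subgames with $M$ hands and depth $M$. For any fixed $a>0$, Theorem 1(a) gives $C\ge2^{M^{1-o(1)}}$. In particular, this applies to the worst case of the constant $k_2$ in the introduction, already at $\delta=0$. Replacing CFR-D by CFR-AVG, by a variant of fictitious play, or by an accelerated method cannot avoid it.

**Generations of self play.** Consider a training scheme that runs for $T$ generations. In each generation it chooses at most $Q$ PBSs per leaf and labels them with the oracle's answers. It may fit any value and policy networks to these labels and run any amount of search with them. If the labels are its only information about the continuation payoffs, the whole scheme is a $(T,Q)$-search algorithm. Theorem 1 then bounds the number of generations, even when each produces a nearly exponential amount of data per leaf. In a perfect-information game, one generation with one label per leaf suffices.

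## 7 Conclusions

We proved that, at inverse-polynomial accuracy, depth-limited search can require a number of iterations nearly exponential in the number of hands and in the depth. A small belief space, public actions and exact leaf values are together not enough to guarantee fast search.

The result has limitations. It concerns solvers that see the continuation only through exact values. A solver that reads the payoffs directly is outside the model, and approximate labels produced by such a solver may carry extra information. The number of iterations we force is smaller than the size of the tree, so there is no conflict with polynomial-time solvability. We also leave open the dependence on the number of hands at constant accuracy.

## Broader Impact

This work is theoretical. The hard games are artificial and do not suggest that search converges slowly in poker. They show that an explanation of its practical speed must use more structure than public actions and a small number of hands.

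## A List of contributions

- **A nearly tight iteration bound.** Theorem 1 is the main contribution. Theorem 2 uses standard arguments and is included to show tightness.
- **A belief as rewritable memory.** Rare folds let one dealt hand store many successive keys, while the fold payoffs protect the registers that are not being written.
- **Bisection with deteriorating registers.** The policy in Appendix B searches $2^d$ indices. When $m=2^k$, it uses $d^{o(1)}$ registers and $d^{1+o(1)}$ commands, which makes the exponent in Theorem 1(a) nearly linear.

## B Pseudocode for Player 2

Let $\theta=0$, fix a player 1 policy, and condition on her entering. Player 2's response may depend on her policy and on the secrets. He can therefore compute $u$ and all defects from the public history. We write $e(a)$ for the current defect of entry $a$.

Player 2 picks a best action at every leaf. Let $Z$ be player 1's expected loss given the leaf that is reached. Then

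$$Z\ge\max\{0,\|u\|_\infty-1\}\ \text{ at a stop leaf},\qquad Z=1+\max_{\rho'\ne\rho}\|u_{\rho'}\|_\infty\ \text{ at a fold leaf for }\rho. \tag{2}$$

There is a **violation** if $\|u\|_\infty>1+\tau/2$, or if a test of $(\rho,h)$ has just received a claim $\sigma$ with $\sigma u_\rho(h)<1-\tau/2$. After every move of player 1 that does not end the subgame, player 2 checks for a violation and stops if he finds one. A range bet or claim bet then gives $Z>\tau/2$.

Otherwise he continues the program below, which starts with $\mathrm{Descend}_k(\text{base entry})$. Its thresholds are $\tau_\ell=6^\ell\tau$, so $\tau_0=\tau$ and $\tau_k=1/2$.

**Probe$(i,j)$**

1. Write the label $(i,j)$ to a register $\rho$ that is on no stack.
2. While this entry has defect greater than $\tau$, test a coordinate $h$ that minimizes $\kappa_i(h)u_\rho(h)$. If the claim differs from $\kappa_i(h)$, *reject* and return.
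3. *Accept* the entry.

**Descend$_0(a)$**, where $a$ has label $(i,j)$ and $\mu=\lfloor(i+j)/2\rfloor$

1. If $j>i+1$, run Probe$(\mu,j)$. If it accepts, return the new entry.
2. If $\mu>i+1$, run Probe$(i+1,\mu)$. If it accepts, return the new entry.
3. If $e(a)\le1/2$, issue Stop. Otherwise *fail*.

**Descend$_\ell(a)$**, for $1\le\ell\le k$

Create an empty stack, which is discarded when the call ends. Repeatedly apply the first applicable rule.

1. If the top entry has defect greater than $\tau_\ell$, pop it.
2. If the stack has $m$ entries, return the top entry.
3. Let $b$ be the top entry, or $a$ if the stack is empty, and run Descend$_{\ell-1}(b)$. If it returns an entry, push that entry. If it fails and the stack is empty, *fail*.

At most $k$ stacks exist at once, each with at most $m$ entries, so Probe always finds a free register. The argument of every active call is the base entry or lies on a stack, so it is not overwritten. Only finitely many internal steps occur between commands, because each push onto a given stack requires a new write.

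## C Proofs Related to the Value of the Game (Lemmas 1 and 2)

**Proof of Lemma 1.** Player 1 maintains the belief $\beta(u)$, where each register labeled $(i,\cdot)$ equals $\kappa_i$ and each unlabeled register equals $0$. This holds initially, since the uniform belief is $\beta(0)$.

On a test of coordinate $h$ of a register labeled $(i,\cdot)$, she claims $\kappa_i(h)$ with every hand. The belief does not change.

On a write of label $(i,\cdot)$ to $\rho$, let $u'$ be $u$ with register $\rho$ replaced by $\kappa_i$, and let $u''=(u-(1-p)u')/p$. Then $\|u''\|_\infty\le2/p=2B/W$, so she can perform the split of Section 4. The vector $u''$ agrees with $u$ outside register $\rho$. Her expected loss at the fold leaf is therefore at most $2$.

At a stop leaf every bet has nonnegative expectation. No index is refuted, so every challenge pays her $1$. There are at most $S$ writes, and hence her expected loss is at most $2pS=\tau/32$. ∎

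**Proof of Lemma 2.** Player 2 follows Appendix B. Suppose for a contradiction that $\mathbb E Z<\tau/4$. Let $Y\le S$ be the number of writes and tests issued.

*Step 1: if $Y<S$, then $Z\ge\tau/2$.*

The second index of every label used is refuted. This is true of $(0,N)$ because $\theta=0$. It is inherited by $(\mu,j)$, and the label $(i+1,\mu)$ is used only after a probe has refuted $\mu$.

It follows that $i+1$ is refuted whenever Descend$_0$ reaches line 3. Either $j=i+1$, or the first probe rejected with $\mu=i+1$, or the second probe rejected. If line 3 issues Stop, challenging $a$ gives $Z\ge\frac34-e(a)\ge\frac14$.

Give the base entry rank $0$, and give an entry created by Descend$_0(a)$ the rank of $a$ plus one. An entry with label $(i,j)$ can produce another only if $j-i\ge2$, and the new label has length at most $\lceil(j-i)/2\rceil$. An entry of rank $g$ thus has $1\le j-i\le2^{d-g}$, and no rank exceeds $d$.

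Induction on $\ell$ gives two facts:

- If Descend$_\ell(a)$ returns an entry, that entry has defect at most $\tau_\ell$ at that moment, and its rank exceeds that of $a$ by $m^\ell$.
- If Descend$_\ell(a)$ fails, then $e(a)>1/2$ at that moment.

The outermost call cannot return an entry, because $m^k=d+1$. It cannot fail, because the base entry has defect $0$. So if $Y<S$, play ended through a fold, a violation, or line 3 of Descend$_0$. In each case $Z\ge\tau/2$.

*Step 2: few entries are popped.*

Let $c_\ell$ be the expected total number of calls to Descend$_\ell$. For $\ell\ge1$, let $P_\ell$ and $O_\ell$ be the expected total numbers of pushes and pops that these calls perform on their own stacks.

Follow each such pushed entry until it is popped, its stack is discarded, or a leaf is reached. The start and end of this period are bounded stopping times. The entry's register and label are known at the start and stay fixed throughout, and its defect is an affine function of the martingale $u$. By optional stopping, the expected sum of the final defects equals the expected sum of the initial defects. The latter is at most $\tau_{\ell-1}P_\ell$.

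We bound each final defect from below.

- If the entry is popped, its defect exceeds $\tau_\ell$.
- If its stack is discarded, there is no violation at that moment, so its defect is at least $-\tau/2$.
- If a leaf is reached, its defect is at least $1-\|u_\rho\|_\infty\ge-Z$ by (2), where $\rho$ is its register. At a fold leaf this uses the fact that a register on a stack is not the one being written.

The last case applies to at most $m$ entries. Hence

$$\tau_{\ell-1}P_\ell\ \ge\ \tau_\ell O_\ell-\tfrac{\tau}{2}P_\ell-m\,\mathbb E Z .$$

Since $\tau_\ell=6\tau_{\ell-1}\ge6\tau$ and $\mathbb EZ<\tau/4$, we obtain

$$O_\ell\le\tfrac14P_\ell+\tfrac14 m. \tag{3}$$

*Step 3: few calls are made.*

A stack never holds more than $m$ entries, so $P_\ell\le O_\ell+mc_\ell$.

Now consider the subcalls made by one call to Descend$_\ell$. A subcall that returns an entry causes a push. A subcall that fails with a nonempty stack causes an immediate pop, since the top entry then has defect greater than $1/2\ge\tau_\ell$. Any other subcall is the last one. Therefore $c_{\ell-1}\le P_\ell+O_\ell+c_\ell$.

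Suppose $c_\ell\le A$ with $A\ge1$. Then (3) gives $O_\ell\le\frac23mA$ and $P_\ell\le\frac53mA$. Since $m\ge2$,

$$c_{\ell-1}\le\left(\tfrac73m+1\right)A\le3mA .$$

Starting from $c_k\le1$, we get $c_0\le(3m)^k$. The expected number of probes, and hence of writes, is at most $2(3m)^k$.

*Step 4: few tests are made.*

Consider a test of $(\rho,h)$ during Probe$(i,\cdot)$. Let $y$ and $y'$ be the values of $\kappa_i(h)u_\rho(h)$ before and after the claim. The defect exceeds $\tau$ and $h$ is a minimizer, so $y<1-\tau$. The conditional expectation of $y'$ is $y$.

Let $V$ be the event that a violation follows this claim. Let $F$ be the event that $V$ occurs or the claim differs from $\kappa_i(h)$. There are three cases.

- Outside $F$, the claim is $\kappa_i(h)$ and there is no violation, so $y'\ge1-\tau/2$.
- On $F\setminus V$, we have $y'\ge-1-\tau/2$.
- On $V$, play stops with the current belief, and (2) gives $y'\ge-1-Z$.

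In all cases $y'\ge1-\tau/2-2\cdot\mathbf 1_F-Z\mathbf 1_V$. Conditional on the history before the test, this yields

$$\tau/2\ \le\ 2\Pr(F)+\mathbb E[Z\mathbf 1_V].$$

The event $F$ occurs at most once per probe, and $V$ occurs at most once in the game. Summing over all tests,

$$\tfrac\tau2\,\mathbb E[\text{number of tests}]\ \le\ 4(3m)^k+\mathbb EZ .$$

*Step 5: conclusion.*

Steps 3 and 4 give

$$\mathbb EY\le2(3m)^k+\frac{8(3m)^k+1}{\tau}\le\frac{11(3m)^k}{\tau}=\frac S2 .$$

By Markov's inequality, $Y<S$ with probability at least $1/2$. Step 1 then gives $\mathbb EZ\ge\tau/4$, a contradiction. ∎

## D Proofs Related to Search (Lemma 3 and Theorems 1 and 2)

**Proof of Lemma 3.** Define a **restricted oracle** that behaves like the true oracle, except that on iteration $t$ it ignores challenges to entries labeled $(i,\cdot)$ with $i\ge t$.

A remaining challenge has $i+1\le t\le T<N$. Its payoff is therefore determined by the public history, the hand, and $\kappa_1,\dots,\kappa_t$. All other remaining actions have payoffs that do not involve the secrets.

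Run the algorithm with the restricted oracle. By induction, its queries on iteration $t$ depend only on its seed and on $\kappa_1,\dots,\kappa_{t-1}$. Its final guess is independent of $\theta$, and so is wrong with probability $1/2$.

For a queried PBS, let $u$ be the mean of $X$. Call a query on iteration $t$ **lucky** if its leaf has a register $\rho$ with label $(i,\cdot)$, $i\ge t$, such that

$$\langle\kappa_i,u_\rho\rangle>\tfrac18\|u_\rho\|_\infty .$$

In the restricted run, the keys $\kappa_t,\dots,\kappa_{N-1}$ are uniform and independent of the query. By Hoeffding's inequality, each register satisfies this condition with probability at most $e^{-n/128}$. There are at most $2^DTQ\le2^{D+2d}$ queries. By (1), the probability that any is lucky is at most

$$2^{D+2d}R\,e^{-n/128}\le\tfrac18 .$$

Consider an ignored challenge at a query that is not lucky. Let $\rho$ be its register and put $s=\|u_\rho\|_\infty$. Its expected payoff is either $1$ or $\frac14-\langle\kappa_i,u_\rho\rangle$, and in both cases is at least $\frac14-\frac s8$. If $s<2$, this exceeds the payoff $0$ of passing. If $s\ge2$, it exceeds the payoff $1-s$ of the best range bet on $\rho$. The ignored challenge is therefore not a minimizer, and the two oracles give the same answer.

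With probability at least $7/8$, the true and restricted runs coincide. The guess in the true run is thus wrong with probability at least $\frac12-\frac18=\frac38$. ∎

**Proof of Theorem 1.** Fix $m$ and $k$, and let $T,Q<N$. Turn the algorithm's output into a guess by dealing a hand, sampling the first move, and guessing $\theta=1$ exactly when player 1 enters. By Lemma 3 and averaging, there are fixed secrets for which this guess is wrong with probability $q\ge3/8$.

If $\theta=1$, the game has value at least $-\tau/32$ by Lemma 1. The algorithm's policy quits with probability $q$, and player 2 can answer entry by stopping and passing. The error is at least $q\tau/8-\tau/32\ge\tau/64$.

If $\theta=0$, the game has value $-\tau/8$ by Lemma 2. The policy enters with probability $q$, so by the same lemma its error is at least $q\tau/8\ge\tau/64$.

For value estimation, guess $\theta$ by comparing the estimate with $-5\tau/64$. A wrong guess implies an absolute error of at least $3\tau/64$. For some secrets the expected error is therefore at least $\frac38\cdot\frac{3\tau}{64}\ge\frac{\tau}{64}$.

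After dividing all payoffs by $2B=128SW/\tau$, each of these errors is at least

$$\varepsilon_0=\frac{\tau^2}{2^{13}SW}.$$

It remains to choose the parameters.

*(a)* Take $m=2^k$. Then $d=2^{k^2}-1$, both $S$ and $W$ lie between $2^{k^2}$ and $2^{k^2+O(k)}$, and $D\le W$. Choose the largest $k$ for which $W\le M$. Then $2^{k^2}\le M\le2^{k^2+O(k)}$. For a suitable constant $c$ and all large $M$, it follows that

$$d>M/2^{c\sqrt{\log M}}\qquad\text{and}\qquad\varepsilon_0=2^{-2k^2-O(k)}>M^{-3}.$$

*(b)* Take $k=1$. Then $d=m-1$, $\tau=1/12$, $S=O(m)$, $D=O(m\log m)$ and $W=O(m^2\log m)$. Choose $m=\lfloor c'M/\log M\rfloor$ for a small constant $c'>0$. For all large $M$, we have $D\le M$, $W\le M^2$ and

$$\varepsilon_0=\Omega\big(1/(m^3\log m)\big)>M^{-3}.$$

Moreover, $d>M/(c\log M)$ once $c\ge2/c'$.

In both cases the hypothesis of the theorem implies $T,Q<2^d=N$. ∎

**Proof of Theorem 2.** *Tabulation.* Let $V_z(\beta_1,\beta_2)$ be the value of the continuation at leaf $z$. It equals the $\beta_1$-average of player 1's infostate values, and it is $1$-Lipschitz in each argument for the $\ell_1$ norm.

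Put $\eta=\varepsilon/5$. The simplex on $W$ hands has an $\eta$-net in $\ell_1$ of size at most $(3/\eta)^W$. Query one pair of net points at every leaf on each iteration. After at most $(15/\varepsilon)^{2W}$ iterations, every $V_z$ is known everywhere to within $2\eta$.

For a subgame policy profile $\pi$, let $P^\pi(z)$ be the probability of reaching $z$, and let $\beta_z^\pi$ be the posterior there. This posterior is a product distribution, because hands are independent and moves are public. Define

$$\Phi(\pi_1,\pi_2)=\sum_zP^\pi(z)\,V_z(\beta^\pi_z).$$

Fix $\pi_1$ and apply the minimax theorem to the remaining choices. This shows that the best completion of $\pi_1$ guarantees $\min_{\pi_2}\Phi(\pi_1,\pi_2)$.

The table gives a function $\hat\Phi$ within $2\eta$ of $\Phi$. A policy that maximizes $\inf_{\pi_2}\hat\Phi(\cdot,\pi_2)$ to within $\eta$ therefore has error at most $5\eta=\varepsilon$.

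*CFR-D.* We use three standard facts [18, 5].

1. Regret matching has regret at most $(\sum_t\|r_t\|_2^2)^{1/2}$, where $r_t$ is the vector of instantaneous regrets.
2. With exact leaf values, a player's total regret under CFR-D is at most the sum of the positive counterfactual regrets at her infostates in the subgame.
3. The error of the average policy is at most the sum of the two players' regrets divided by $T$.

Consider an infostate whose hand has prior probability $P(s)$. The counterfactual values of its two actions differ by at most $2P(s)$, so its regret is at most $2P(s)\sqrt T$. There are fewer than $2^D$ public decision points. Summing over these points and over hands bounds the error by $2^{D+1}/\sqrt T$, which is at most $\varepsilon$ when $T\ge4^{D+1}/\varepsilon^2$. ∎
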